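# Convexity with respect to dependent data in multistage stochastic programming problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multistage stochastic programs that are jointly convex in the decisions and the data. If the data are independent, the optimal values of the inner problems inherit this joint convexity. We determine all data processes for which the same is true, among those whose conditional laws are given on open convex sets and have finite first moments. The necessary and sufficient condition is that the maximal correlation of each conditional law with every finitely supported law be a convex function of the past.

For one–dimensional data it suffices to test the mean and the newsvendor problem. If the test is passed, the dependence can be replaced by independent noise and convex constraints, and it can be discretized without loss of convexity. For elliptical conditional laws with a fixed radial part, the condition is that the mean be affine and the scale of every linear combination be convex. This covers multivariate GARCH(1,1) models with spherical innovations and positivity preserving coefficient maps. In dimension two the replacement by independent noise, with the data as the state, can be impossible. In dimension three there is a Gaussian ARCH law that preserves convexity but is not a Wasserstein limit of finitely supported conditional laws that do.

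**Keywords and phrases:** Multistage stochastic programming, dependent data, convexity, optimal transport, GARCH models, scenario approximation.

**Classification:** 90 C 15, 60 E 15

## 1 Introduction

Inflows, demands and returns are rarely independent in time, so the optimal value of an inner problem depends on past observations as well as on past decisions. If it is convex in both together, one cutting plane serves all histories and Jensen-type bounds are available. It is therefore important to know which models of dependence preserve this convexity.

Let $\xi^1,\dots,\xi^T$, $T\ge2$, be random vectors with values in open convex sets $Z^1,\dots,Z^T$. A bar denotes a history, for example $\bar z^t=(z^1,\dots,z^t)\in\bar Z^t$. Let $K_t(\bar z^t)$ be the conditional law of $\xi^{t+1}$ given $\bar\xi^t=\bar z^t$. We assume that it is specified at every point of $\bar Z^t$, that it is Borel measurable, and that all iterated conditional first moments are finite.

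Let, further, $X^0,\dots,X^T$ be nonempty convex subsets of Euclidean spaces and $\bar x^t=(x^0,\dots,x^t)$. Let $g_t$ be real convex functions, $f_t$ vectors of convex functions and $h_t$ vectors of concave functions, always jointly in all arguments. A *convex program* consists in minimizing $E\,Q_1(x^0,\xi^1)$ over $X^0$, where

$$Q_t(\bar x^{t-1},\bar z^t)=\inf\Big\{g_t(\bar x^t,\bar z^t)+\int Q_{t+1}(\bar x^t,\bar z^t,y)\,K_t(\bar z^t,dy)\ \Big|\ x^t\in X^t,\ f_t(x^t)\le h_t(\bar x^{t-1},\bar z^t)\Big\}.\tag{1}$$

The integral is absent for $t=T$. Only programs with well defined, finite $Q_t$ are considered.

For $T=2$, (1) contains the convex case of the model of Kaňková [11], who put an additional random element into the inner problem as a step towards multistage programs. She treats dependent elements when studying the Lipschitz property, but obtains convexity in $z^1$ only under independence.

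Later work gives further sufficient conditions. Linear autoregressions, possibly with random coefficients, are the standard setting for sharing cuts; see Infanger and Morton [8], Guigues [7], and Löhndorf and Shapiro [14]. Kuhn [12] restores convexity by correction terms. Feng and Shanthikumar [4] derive convexity in inventory models from a coupling condition, stochastic linearity in midpoint. Jourdain and Pagès [9] propagate convexity along ARCH models under a condition involving auxiliary orthogonal matrices. For the related comparison of Gaussian mixtures they give a necessary condition of directional type and a sufficient condition of coupling type [10].

The aim of this paper is a condition that is both necessary and sufficient, in any dimension (Theorem 1). We derive the corresponding Lipschitz constants and gradients (Theorem 2) and make the condition explicit for one–dimensional and elliptical laws (Theorems 3 and 4). Finally, we show that some of the processes so obtained are out of reach of two usual devices, independent noise and finitely many scenarios (Theorem 5).

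**Remark 1** *The data may enter (1) with either sign, so linear equality constraints are included. Programs that are monotone in the data tolerate further processes, see [8].*

## 2 Problem Analysis

Partial minimization preserves joint convexity [11, Lemma 1]. Hence only the integral in (1) has to be studied.

A *kernel* is a family $K(z)$, $z\in Z$, of laws on $\mathbb R^d$ with finite first moments, where $Z\subset\mathbb R^s$ is nonempty, open and convex. We write $Kg(z)=\int g(y)K(z,dy)$. For $\lambda\in[0,1]$ we write $z_\lambda=(1-\lambda)z_0+\lambda z_1$, and similarly $x_\lambda$.

**Definition 1** *A kernel $K$ is **convex** if, for every $n$ and every convex Lipschitz function $f$ on $\mathbb R^n\times\mathbb R^d$, the function*

$$F(x,z)=\int f(x,y)\,K(z,dy)\tag{2}$$

*is convex on $\mathbb R^n\times Z$.*

The decision $x$ is essential. For $K(z)=(1-z)\delta_0+z\delta_1$, $0<z<1$, every $Kg$ is affine, but $\min_x\int|x-y|K(z,dy)=\min(z,1-z)$.

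For a law $\mu$ with finite first moment and a law $\nu$ with bounded support, the *maximal correlation* is

$$C(\mu,\nu)=\max\{E\,U\cdot Y\mid Y\sim\mu,\ U\sim\nu\}.$$

If $\nu=\sum_{j=1}^kp_j\delta_{u_j}$, Kantorovich duality [19] gives

$$C(\mu,\nu)=\inf_{x\in\mathbb R^k}\int\Big[\sum_jp_jx_j+\max_j\,(u_j\cdot y-x_j)\Big]\mu(dy).\tag{3}$$

Thus $C(K(z),\nu)$ is the optimal value of a particular inner problem. It will turn out that these problems decide the matter for all others.

We often use *gluing*: two joint laws with a common marginal can be realized on one probability space. Together with Skorokhod's representation and dominated convergence, it shows that $C(\mu,\cdot)$ is weakly continuous on the laws carried by a fixed ball.

## 3 Some Auxiliary Assertions and Definitions

**Lemma 1** *Let $\mu_0,\mu_1,\mu$ be laws on $\mathbb R^d$ with finite first moments and $\lambda\in[0,1]$. The following numbers are equal.*

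1. *$\Delta_1$, the supremum of*
$$\int f(x_\lambda,y)\,d\mu-(1-\lambda)\int f(x_0,y)\,d\mu_0-\lambda\int f(x_1,y)\,d\mu_1$$
*over all $n$, all $x_0,x_1\in\mathbb R^n$ and all convex Lipschitz $f$ that are 1–Lipschitz in $y$.*
2. *$\Delta_2$, the supremum of $C(\mu,\nu)-(1-\lambda)C(\mu_0,\nu)-\lambda C(\mu_1,\nu)$ over finitely supported laws $\nu$ in the unit ball.*
3. *$\Delta_3$, the minimum of $E\,\big\|Y-E[(1-\lambda)Y_0+\lambda Y_1\mid Y]\big\|$ over all joint laws with $Y\sim\mu$, $Y_0\sim\mu_0$, $Y_1\sim\mu_1$. This minimum is attained.*

For $\mu_0=\mu_1$ this corresponds to the duality for barycentric transport [6] and to the transport description of the convex order [20].

**Proof.** Take for $f$ the integrand in (3), and for $x_0,x_1$ almost optimal points for $\mu_0,\mu_1$. This gives $\Delta_2\le\Delta_1$.

Put $\tilde Y=E[(1-\lambda)Y_0+\lambda Y_1\mid Y]$. The Lipschitz property and Jensen's inequality give

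$$Ef(x_\lambda,Y)-E\|Y-\tilde Y\|\le Ef(x_\lambda,\tilde Y)\le(1-\lambda)Ef(x_0,Y_0)+\lambda Ef(x_1,Y_1).\tag{4}$$

Hence $\Delta_1\le\Delta_3$.

Let $B_i\subset L^1(\mu;\mathbb R^d)$ be the set of all functions $b(y)=E[Y_i\mid Y=y]$ arising from couplings of $\mu$ and $\mu_i$. It is convex and uniformly integrable. It is also closed, because the couplings form a weakly compact set on which $E\,\varphi(Y)\cdot Y_i$ is continuous for each bounded continuous $\varphi$. Therefore $B=(1-\lambda)B_0+\lambda B_1$ is convex and weakly compact.

By gluing, $\Delta_3$ is the distance of the identity map from $B$, and it is attained. By the Hahn–Banach theorem,

$$\Delta_3=\sup_{\|u(\cdot)\|\le1}\Big\{\int u(y)\cdot y\,d\mu-(1-\lambda)\max_{b\in B_0}\int u\cdot b\,d\mu-\lambda\max_{b\in B_1}\int u\cdot b\,d\mu\Big\}.$$

By uniform approximation we may take $u$ with finitely many values. Let $\nu$ be the law of $u(Y)$. The first integral is at most $C(\mu,\nu)$. By gluing, the two maxima equal $C(\mu_0,\nu)$ and $C(\mu_1,\nu)$. Hence $\Delta_3\le\Delta_2$. □

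Throughout, $\gamma(y)=(1+\|y\|^2)^{1/2}$, and a *test function* is a smooth function with compact support. For each test function $\psi$, both $M\gamma+\psi$ and $M\gamma-\psi$ are convex and Lipschitz when $M$ is large.

**Lemma 2** *Let $K$ be a convex kernel.*

1. *For every test function $\psi$, the function $K\psi$ is locally Lipschitz, and it is differentiable wherever $K\gamma$ is. In particular, $K$ is weakly continuous.*
2. *If every $K(z)$ has finite support, then for almost every $z$ there are $d\times s$ matrices $V(y)$ such that*
$$\nabla K\psi(z)=\int V(y)^\top\nabla\psi(y)\,K(z,dy),\tag{5}$$
$$\liminf_{\varepsilon\downarrow0}\frac{Kg(z+\varepsilon e)+Kg(z-\varepsilon e)-2Kg(z)}{\varepsilon^2}\ge\int(Ve)^\top\nabla^2g\,(Ve)\,K(z,dy)\tag{6}$$
*for all test functions $\psi$, all $e\in\mathbb R^s$ and all convex Lipschitz $g$ of class $C^2$.*

**Proof.** The functions $K(M\gamma\pm\psi)$ are convex, with difference $2K\psi$ and sum $2MK\gamma$. Two convex functions are differentiable wherever their sum is. This proves assertion 1.

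By Alexandrov's theorem, $K\gamma$ has a second order expansion at almost every $z$. Fix such a $z$ and a direction $e$. Lemma 1 gives $Y\sim K(z)$ and $Y_\pm\sim K(z\pm\varepsilon e)$ with

$$E[Y_\pm\mid Y=y]=y\pm\varepsilon w_\varepsilon(y)$$

for some function $w_\varepsilon$. Put $D(y',y)=\gamma(y')-\gamma(y)-\nabla\gamma(y)\cdot(y'-y)\ge0$. The linear terms cancel, so

$$E\,D(Y_+,Y)+E\,D(Y_-,Y)=K\gamma(z+\varepsilon e)+K\gamma(z-\varepsilon e)-2K\gamma(z)=O(\varepsilon^2).$$

Let $\rho(r)=\min(r,r^2)$. There is $c>0$ with $D(y',y)\ge c\rho(\|y'-y\|)$ for all $y'$ and for each of the finitely many atoms $y$ of $K(z)$. The first order Taylor remainder of $\psi$ is bounded by a multiple of $\rho(\|y'-y\|)$. Consequently,

$$K\psi(z+\varepsilon e)-K\psi(z)=\varepsilon\int\nabla\psi\cdot w_\varepsilon\,K(z,dy)+O(\varepsilon^2).$$

Choose $\psi$ whose gradient is a coordinate vector at one atom and zero at the others. Since $K\psi$ is differentiable at $z$, we see that $w_\varepsilon(y)$ has a limit that is linear in $e$. Call it $V(y)e$. Then (5) follows.

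By Jensen's inequality, the numerator in (6) is at least $\int[g(y+\varepsilon w_\varepsilon)+g(y-\varepsilon w_\varepsilon)-2g(y)]K(z,dy)$. This gives (6). □

The first part of the next lemma belongs to ellipsoidal calculus; compare the inner estimates of a sum of two ellipsoids in [13]. We include a proof, in which the choice of basis follows [5].

**Lemma 3**

1. *Let $S,S_0,S_1$ be positive semidefinite $d\times d$ matrices with $\|S^{1/2}u\|\le\|S_0^{1/2}u\|+\|S_1^{1/2}u\|$ for all $u$. Then there is an orthogonal $O$ such that $B=S_0^{1/2}+S_1^{1/2}O$ satisfies $BB^\top\succeq S$.*
2. *Let $X$ be a convex set and $W$ a convex function on $X\times\mathbb R^{d\times d}$ with $W(x,AO)=W(x,A)$ for all orthogonal $O$. Let $\Sigma(z)\succeq0$ be such that $(u^\top\Sigma(z)u)^{1/2}$ is convex on $Z$ for every $u$. Then $W(x,\Sigma(z)^{1/2})$ is convex on $X\times Z$.*

**Proof.** 1. Adding $\varepsilon I$ and using compactness of the orthogonal group, we may suppose $S_0,S_1\succ0$. For a contraction $R$ (operator norm at most one) put

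$$H(R)=S_0+S_1+S_1^{1/2}RS_0^{1/2}+S_0^{1/2}R^\top S_1^{1/2}.$$

If $R=O$ is orthogonal, then $H(R)=BB^\top$.

Let $P\succ0$. Since $S_0^{1/2}PS_1^{1/2}$ is nonsingular, its singular value decomposition shows that every contraction maximizing $\operatorname{tr}PH(R)$ is orthogonal. We claim that the maximum is at least $\operatorname{tr}PS$.

To see this, let $M\succ0$ solve $M(P^{1/2}S_0P^{1/2})M=P^{1/2}S_1P^{1/2}$. Let $w_j$ be orthonormal eigenvectors of $M$, with eigenvalues $m_j>0$. Put $u_j=P^{1/2}w_j$ and $R=S_1^{-1/2}P^{-1/2}MP^{1/2}S_0^{1/2}$. Then $R$ is orthogonal, $P=\sum_ju_ju_j^\top$, and $R^\top S_1^{1/2}u_j=m_jS_0^{1/2}u_j$. Hence

$$u_j^\top H(R)u_j=\big(\|S_0^{1/2}u_j\|+\|S_1^{1/2}u_j\|\big)^2\ge u_j^\top Su_j,$$

and summation proves the claim.

Now let $R_k$ minimize $\operatorname{tr}\exp\big(k(S-H(R))\big)$ over the contractions. By the first order condition, $R_k$ maximizes $\operatorname{tr}PH(R)$ for $P=\exp\big(k(S-H(R_k))\big)$. So $R_k$ is orthogonal, and the eigenvalues $\tau_j$ of $S-H(R_k)$ satisfy $\sum_j\tau_je^{k\tau_j}\le0$. Since $\tau e^{k\tau}\ge-1/k$, we get $\max_j\tau_j\le d/k$. Any limit point of $R_k$ is the required $O$.

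2. Apply assertion 1 to $S=\Sigma(z_\lambda)$, $S_0=(1-\lambda)^2\Sigma(z_0)$ and $S_1=\lambda^2\Sigma(z_1)$. From $BB^\top\succeq S$ we get $S^{1/2}=BR$ with a contraction $R$. Every contraction is a convex combination of orthogonal matrices. Therefore

$$W(x_\lambda,S^{1/2})\le W(x_\lambda,B)\le(1-\lambda)W(x_0,\Sigma(z_0)^{1/2})+\lambda W(x_1,\Sigma(z_1)^{1/2}).\qquad\square$$

We next formalize the two devices mentioned in the Introduction.

**Definition 2** *A kernel $K$ is **reducible** if there are a probability space $\Omega$ and a convex set $\mathcal C\subset Z\times L^1(\Omega;\mathbb R^d)$ such that*

$$Kg(z)=\inf\{Eg(Y)\mid(z,Y)\in\mathcal C\}$$

*for all $z$ and all convex Lipschitz $g$.*

*It is **discretizable** if there are convex kernels $K^{(k)}$ on $Z$, with every $K^{(k)}(z)$ finitely supported, such that $K^{(k)}g(z)\to Kg(z)$ for all $z$ and all Lipschitz $g$.*

In a reducible model the next datum is produced from the state $z$ by exogenous noise, with any auxiliary decisions and convex constraints. The equation $Y=A(\omega)z+b(\omega)$ is the simplest case. In a discretization the number of scenarios, their values and their probabilities may all depend on $z$.

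**Lemma 4** *If $K$ is reducible and $Z_0\subset Z$ is countable, then there are random vectors $G(z)\sim K(z)$, $z\in Z_0$, on one probability space such that*

$$Eg\big((1-\lambda)G(z_0)+\lambda G(z_1)\big)\ge Kg(z_\lambda)\tag{7}$$

*for all $z_0,z_1\in Z_0$, $\lambda\in[0,1]$ and all real convex $g$.*

**Proof.** Choose $(z,Y_k(z))\in\mathcal C$ with $E\gamma(Y_k(z))\to K\gamma(z)$. Using $g=M\gamma\pm\psi$ in Definition 2, we obtain

$$|E\psi(Y_k(z))-K\psi(z)|\le M\big(E\gamma(Y_k(z))-K\gamma(z)\big)\to0.$$

So $Y_k(z)$ converges in law to $K(z)$ and is uniformly integrable. Along a subsequence the whole family $(Y_k(z))_{z\in Z_0}$ converges in law to a family $G$.

Since $\mathcal C$ is convex, (7) holds for $Y_k$ and Lipschitz $g$, and it passes to the limit. Every real convex function is an increasing limit of convex Lipschitz functions, which gives the general case. □

The last lemma concerns one of the generalized Choi maps [2], [3]. With indices modulo 3, put

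$$\Phi_0(A)=\operatorname{diag}\big(4A_{ii}+4A_{i-1,i-1}+A_{i+1,i+1}\big)_{i=1}^3-3A,\qquad q(z,u)=u^\top\Phi_0(zz^\top)u.$$

**Lemma 5** *The form $q$ is nonnegative on $\mathbb R^3\times\mathbb R^3$. There are a finite set $\mathcal P$ of pairs $(e,u)$ with $q(e,u)=0$ and a constant $c$ such that*

$$\|V\|^2\le c\sum_{(e,u)\in\mathcal P}(u^\top Ve)^2\quad\text{for all }3\times3\text{ matrices }V.\tag{8}$$

**Proof.** Normalize $p_i=z_i^2$ by $p_1+p_2+p_3=3$. Then $q/3=\sum_i(4-p_{i+1})u_i^2-(z\cdot u)^2$. By the Cauchy–Schwarz inequality it suffices to show that $\sum_ip_i/(4-p_{i+1})\le1$. After clearing denominators this reads

$$a^2b+b^2c+c^2a+abc\le4,\qquad(a,b,c)=(p_1,p_3,p_2).$$

By cyclic symmetry let $b$ be the median. Then $c(b-a)(b-c)\le0$, so the left side is at most $b(a+c)^2=b(3-b)^2\le4$.

Let $\iota_1,\iota_2,\iota_3$ be the coordinate vectors. Substitution shows that $q$ vanishes at the pairs

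$$e=\iota_i+\tau\iota_{i+1},\quad u=\tau\iota_i+\iota_{i+1}\quad(\tau=\pm\sqrt2),\qquad\text{and}\qquad e=u\in\{-1,1\}^3.$$

Suppose $u^\top Ve=0$ for all of them. The first family gives $V_{ii}+V_{i+1,i+1}=0$ and $2V_{i,i+1}+V_{i+1,i}=0$ for all $i$, so the diagonal vanishes. The second family then gives $V_{ij}+V_{ji}=0$. Hence $V=0$, and (8) follows from the equivalence of norms. □

## 4 Main Results

### 4.1 Convexity

**Theorem 1** *Under the assumptions of Section 1 the following assertions are equivalent.*

1. *For every convex program (1), all the functions $Q_t$ are jointly convex in $(\bar x^{t-1},\bar z^t)$.*
2. *The same holds for every linear program (1) in which only the right-hand sides are random.*
3. *For every $t$ and every finitely supported $\nu$, the function $C(K_t(\cdot),\nu)$ is convex on $\bar Z^t$.*
4. *For every $t$, all $z_0,z_1\in\bar Z^t$ and $\lambda\in[0,1]$, there are random vectors $Y_0\sim K_t(z_0)$, $Y_1\sim K_t(z_1)$, $Y\sim K_t(z_\lambda)$ with*
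$$Y=E[(1-\lambda)Y_0+\lambda Y_1\mid Y].$$
5. *Every $K_t$ is a convex kernel.*

**Proof.** Assertions 5, 3 and 4 say, respectively, that $\Delta_1$, $\Delta_2$ and $\Delta_3$ vanish for all triples $K_t(z_0),K_t(z_1),K_t(z_\lambda)$. They are equivalent by Lemma 1. Clearly 1 implies 2.

Assume 2, and fix $t$ and $\nu=\sum_{j=1}^kp_j\delta_{u_j}$. Let $x^t\in\mathbb R^k$ have the cost $\sum_jp_jx^t_j$. Let $x^{t+1}\in\mathbb R$ have the cost $x^{t+1}$ and the constraints $-x^{t+1}\le x^t_j-u_j\cdot z^{t+1}$, $j=1,\dots,k$. Let the other stages have no costs and no constraints. All optimal values are finite by the moment assumption, and $Q_t=C(K_t(\cdot),\nu)$ by (3). This proves 3.

Assume 4. The function $Q_T$ is convex. Suppose that $Q_{t+1}$ is convex, and apply (4) with $\tilde Y=Y$, $f=Q_{t+1}$ and $x=(\bar x^t,\bar z^t)$. No Lipschitz property is needed now, and Jensen's inequality applies because $f(x,\cdot)$ is finite and convex on the open set $Z^{t+1}$. Thus the integral in (1) is convex in $(\bar x^t,\bar z^t)$, possibly with the value $+\infty$. Partial minimization shows that $Q_t$ is convex, and 1 follows by induction. □

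Assertion 4 is a vector form of the condition of Feng and Shanthikumar [4], and the proof of its sufficiency follows their idea. The new points are its necessity and criterion 3.

The following consequence explains the prominence of linear autoregression. It also shows that convexity is never preserved by a nontrivial reweighting of fixed scenarios.

**Corollary 1** *Let $K$ be a convex kernel. Then its mean $m(z)$ is affine. Moreover,*

1. *if $Z=\mathbb R^s$ and $\int\|y-m(z)\|K(z,dy)=o(\|z\|)$ as $\|z\|\to\infty$, then $K(z)$ is the law of $m(z)+\eta$, where the law of $\eta$ does not depend on $z$;*
2. *if all $K(z)$ are carried by one finite set, then $K$ does not depend on $z$.*

**Proof.** Both $u\cdot m(z)$ and $-u\cdot m(z)$ are convex, so $m$ is affine.

In case 1, let $g$ be convex and Lipschitz. Then $\int g(y-m(z))K(z,dy)$ is convex on $\mathbb R^s$ with sublinear growth, hence constant. Every test function is a difference of two such $g$.

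In case 2, let $\psi$ equal one near one point of the set and zero near the others. By (5), the locally Lipschitz function $K\psi$ has zero gradient almost everywhere, so it is constant. □

**Remark 2** *Lemma 1 also identifies all universal correction terms in the spirit of [12]. For any kernel and any function $r$ on $Z$, the function $F+r$ is convex for all convex Lipschitz $f$ that are 1–Lipschitz in $y$ if and only if $C(K(\cdot),\nu)+r$ is convex for all finitely supported $\nu$ in the unit ball.*

**Remark 3** *The variable $z$ may itself be a decision, as in [15]. The objective $\int f(z,y)K(z,dy)$ is convex for every convex Lipschitz $f$ if and only if $K$ is a convex kernel. Indeed, for $z_0\ne z_1$, any $x_0,x_1$ are the values at $z_0,z_1$ of an affine function.*

### 4.2 Lipschitz Property and Partial Derivatives

The functions $C(K(\cdot),\nu)$ also govern the other two properties studied in [11].

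Let $f$ be convex and Lipschitz on $\mathbb R^n\times\mathbb R^d$, with constant $L$ in $y$. Fix a Borel selection $(a(x,y),u(x,y))\in\partial f(x,y)$. For $Y\sim K(z)$, put $\alpha(x,z)=E\,a(x,Y)$ and let $\nu(x,z)$ be the law of $u(x,Y)$. When $f$ is an optimal value and $y$ a right-hand side, $\nu(x,z)$ is, up to sign, the law of a Kuhn–Tucker vector.

**Theorem 2** *Let $K$ be a kernel and let $F$ be given by (2). Fix $(x,z)$ and write $\alpha=\alpha(x,z)$, $\nu=\nu(x,z)$.*

1. *For all $(x',z')$,*
$$F(x',z')\ge F(x,z)+\alpha\cdot(x'-x)+C(K(z'),\nu)-C(K(z),\nu).\tag{9}$$
2. *If $C(K(\cdot),\nu')$ is $\Lambda$–Lipschitz for every finitely supported $\nu'$ in the unit ball, then $F(x,\cdot)$ is $L\Lambda$–Lipschitz. The least such $\Lambda$ is the best factor valid for all $f$ and $x$.*
3. *If $K$ is convex, then $(\alpha,\beta)\in\partial F(x,z)$ for every subgradient $\beta$ of $C(K(\cdot),\nu)$ at $z$. If, moreover, $C(K(\cdot),\nu)$ is differentiable at $z$ and $f$ is differentiable at $(x,y)$ for $K(z)$–almost every $y$, then $F$ is differentiable at $(x,z)$.*

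**Proof.** By gluing, choose $Y'\sim K(z')$ with $E\,u(x,Y)\cdot Y'=C(K(z'),\nu)$. Take expectations in

$$f(x',Y')\ge f(x,Y)+a(x,Y)\cdot(x'-x)+u(x,Y)\cdot(Y'-Y)$$

and use $E\,u(x,Y)\cdot Y\le C(K(z),\nu)$. This gives (9).

By continuity in $\nu$, Lipschitz bounds and convexity extend from finitely supported laws to all laws in the same ball. Hence (9) gives the bound in assertion 2 and the first part of assertion 3. The factor in assertion 2 is best possible by (3).

Let $(x_k,z_k)\to(x,z)$. Then $K(z_k)\to K(z)$ weakly by Lemma 2, and the selection $(a,u)$ is continuous wherever $f$ is differentiable. So $\alpha_k=\alpha(x_k,z_k)\to\alpha$ and $\nu_k=\nu(x_k,z_k)\to\nu$.

The convex functions $C(K(\cdot),\nu_k)$ therefore converge pointwise to $C(K(\cdot),\nu)$. By [16, Theorem 24.5], their subgradients $\beta_k$ at $z_k$ converge to the gradient $\beta$. The increment $F(x_k,z_k)-F(x,z)$ lies between the scalar products of $(x_k-x,z_k-z)$ with $(\alpha,\beta)$ and with $(\alpha_k,\beta_k)$. This proves differentiability. □

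### 4.3 One–Dimensional Data

Let $d=1$ and let $s$ be arbitrary. Denote the quantile function of $K(z)$ by $\theta_z$ and put $N_p(z)=\int_p^1\theta_z(\tau)\,d\tau$. Then $N_0$ is the mean. For $0<p<1$, $N_p$ is the optimal value of a newsvendor problem:

$$N_p(z)=\min_x\Big\{(1-p)x+\int(y-x)^+K(z,dy)\Big\}.$$

**Theorem 3** *A kernel with $d=1$ is convex if and only if $N_0$ is affine and $N_p$ is convex for every $p\in(0,1)$. Every convex kernel with $d=1$ is reducible and discretizable.*

**Proof.** Let $\nu$ have atoms $u_1<\dots<u_k$ with cumulative probabilities $\pi_j$. The monotone coupling is optimal, so

$$C(K(z),\nu)=u_1N_0(z)+\sum_{j<k}(u_{j+1}-u_j)N_{\pi_j}(z).$$

The criterion now follows from Lemma 1.

Let $K$ be convex. On $\Omega=(0,1)$ define

$$\mathcal C=\Big\{(z,Y)\ \Big|\ \int_0^1Y=N_0(z),\quad\int_p^1Y\ge N_p(z)\ \text{ for all }p\Big\}.$$

This set is convex and contains $(z,\theta_z)$. If $(z,Y)\in\mathcal C$, then for every $x$

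$$E(Y-x)^+\ge\sup_p\{N_p(z)-(1-p)x\}=\int(y-x)^+K(z,dy).$$

The means are equal, so $Y$ dominates $K(z)$ in the convex order [17, Section 3.A]. Thus $K$ is reducible.

Let $K^{(k)}(z)$ give mass $1/k$ to each of the points $k\big(N_{(j-1)/k}(z)-N_{j/k}(z)\big)$, $j=1,\dots,k$. Its functions $N_p$ are obtained from the $N_{j/k}$ by linear interpolation in $p$, so it is a convex kernel. Its quantile function consists of cell averages of $\theta_z$ and converges to $\theta_z$ in $L^1$. Thus $K$ is discretizable. □

Treating a random variable as a decision is similar to the transformation in [1]. As an example, let $m$ be affine, $\sigma\ge0$, and let $\eta$ be centred and nondegenerate. The law of $m(z)+\sigma(z)\eta$ is a convex kernel exactly when $\sigma$ is convex. Thus $\sigma=(1+z^2)^{1/2}$ is admissible and $\sigma=z^{1/2}$ is not.

### 4.4 Elliptical Data

Call a random vector $U$ in $\mathbb R^d$ *spherical* if its law is invariant under orthogonal maps and $0<E\|U\|<\infty$. For the laws generated by such a vector, one–dimensional projections decide convexity.

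**Theorem 4** *Let $U$ be spherical and $\Sigma(z)\succeq0$. The law $K(z)$ of $m(z)+\Sigma(z)^{1/2}U$ is a convex kernel if and only if*

1. *$m$ is affine, and*
2. *$(u^\top\Sigma(z)u)^{1/2}$ is a convex function of $z$ for every $u\in\mathbb R^d$.*

**Proof.** If $K$ is convex, then $m$ is affine. For $f(x,y)=|u\cdot y-x|$ we have

$$F(u\cdot m(z),z)=(u^\top\Sigma(z)u)^{1/2}\,E|U_1|,$$

which gives condition 2. Conversely, apply assertion 2 of Lemma 3 to $W((x,m),A)=Ef(x,m+AU)$ and substitute the affine function $m(z)$. □

Consider now the multivariate ARMA–GARCH model in VEC form,

$$\xi^t=m_t+\epsilon_t,\quad\epsilon_t=\Sigma_t^{1/2}U^t,\quad m_{t+1}=b+B_1\xi^t+B_2m_t,\quad\Sigma_{t+1}=\Gamma+\Phi(\epsilon_t\epsilon_t^\top)+\Psi(\Sigma_t).\tag{10}$$

Here the $U^t$ are independent copies of a spherical $U$, and $m_1$, $\Sigma_1\succeq0$ and $\Gamma\succeq0$ are given. The linear maps $\Phi,\Psi$ send positive semidefinite matrices to positive semidefinite matrices.

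**Corollary 2** *For the process (10), all $Q_t$ of every convex program are jointly convex.*

*Suppose, moreover, that $g_t$ and $h_t$ involve only $x^{t-1},x^t,z^t$. Let $W_t(x^{t-1},m,A)$ be the expected optimal cost from stage $t$ on, given $m_t=m$ and $\Sigma_t=AA^\top$, $A\in\mathbb R^{d\times d}$. If the optimal values involved are finite for all arguments, then $W_t$ is jointly convex in $(x^{t-1},m,A)$.*

**Proof.** The vectors $m_{t+1}$ and $\epsilon_t$ are affine in the history. Hence $u^\top\Sigma_{t+1}u$ is a nonnegative polynomial of degree at most two in the history. Its square root is the norm of an affine map, and so it is convex. Theorems 4 and 1 give the first assertion.

For the second, put $W_{T+1}=0$, $\xi=m+AU$ and $S(A,U)=\Gamma+\Phi(AUU^\top A^\top)+\Psi(AA^\top)$. Then

$$W_t(x^{t-1},m,A)=E\inf_{x^t}\Big\{g_t(x^{t-1},x^t,\xi)+W_{t+1}\big(x^t,\,b+B_1\xi+B_2m,\,S(A,U)^{1/2}\big)\Big\},$$

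with the constraints of (1). This expression is unchanged when $A$ is replaced by $AO$ with $O$ orthogonal.

For fixed $U$, $u^\top S(A,U)u$ is a nonnegative polynomial of degree at most two in $A$. If $W_{t+1}$ is convex, Lemma 3 shows that the expression in braces is convex in $(x^{t-1},x^t,m,A)$. Minimization and expectation preserve convexity, which completes the induction. □

Cuts for (10) can therefore be kept in a space whose dimension does not grow with $t$.

Models with constant conditional correlation $r\ne0$ behave differently. Suppose that along some line the scale $\sigma_1$ is strictly convex and $\sigma_2>0$ is constant. For $u=(1,-M\operatorname{sign}r)$, the function $(u^\top\Sigma u)^{1/2}-M\sigma_2$ tends to $-|r|\sigma_1$ as $M\to\infty$. So condition 2 of Theorem 4 fails.

### 4.5 Limits of Independent and Discrete Models

Neither part of the last assertion of Theorem 3 holds in every dimension.

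**Theorem 5**

1. *Let $v(z)=(1+|z|,z)$, $z\in\mathbb R$. The kernel $K(z)=\frac12\delta_{v(z)}+\frac12\delta_{-v(z)}$ is convex and is not reducible.*
2. *Let $\kappa>0$ and let $Z\subset\mathbb R^3$ be any nonempty open convex set. The Gaussian ARCH kernel*
$$K(z)=\mathcal N\big(0,\ I+\kappa\,\Phi_0(zz^\top)\big),\qquad z\in Z,$$
*is convex, but it is neither reducible nor discretizable.*

**Proof.** 1. For fixed $\nu$, the function $\ell(w)=C(\frac12\delta_w+\frac12\delta_{-w},\nu)$ is even and is a maximum of linear functions. So it is a seminorm. The function $\ell(v(z))$ is convex on both half–lines, and

$$\ell(v(z))+\ell(v(-z))\ge2(1+|z|)\,\ell(v(0))\ge2\,\ell(v(0)).$$

Its right derivative at zero is therefore at least its left derivative. Hence it is convex, and $K$ is convex by Lemma 1.

Suppose that $K$ is reducible. Lemma 4 gives $G(z)=\epsilon_zv(z)$ for $z=-1,0,1$, with random signs $\epsilon_z$. Inequality (7) with $g(y)=|y_1|$ and $\lambda=\frac12$ gives $E|\epsilon_0+2\epsilon_{\pm1}|\ge3$. So the three signs coincide almost surely, and $\frac14G(-1)+\frac34G(1)=\pm(2,\frac12)$. The function $g(y)=|y_1-4y_2|$ vanishes at these two points, whereas $Kg(\frac12)=\frac12$. This contradicts (7).

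2. By Lemma 5, the variance $\|u\|^2+\kappa q(z,u)$ of $u\cdot Y$ is a nonnegative quadratic polynomial in $z$. So $K$ is convex by Theorem 4. It is not constant on $Z$, because its covariance has trace $3+6\kappa\|z\|^2$. We show that each of the two properties would force it to be constant.

*Reducibility.* Take $G$ from Lemma 4 on the rational points of $Z$. Use (7) with $g(y)=(u\cdot y)^2$ and $\lambda=\frac12$. The parallelogram identity gives

$$E\big(u\cdot(G(z_0)-G(z_1))\big)^2\le\kappa\,q(z_0-z_1,u)\quad\text{for all }u.$$

Hence $G$ extends to a Lipschitz map from $Z$ into $L^2$ that satisfies the same inequality.

For a real random variable $\zeta\in L^2$, the map $z\mapsto E[\zeta G(z)]$ is Lipschitz. By Rademacher's theorem it has a Jacobian $V$ almost everywhere, and $u^\top Ve=0$ whenever $q(e,u)=0$. By (8), $V=0$. Thus $G$ is constant, and so is $K$.

*Discretizability.* Let $K^{(k)}$ be as in Definition 2 and fix a test function $\psi$. For $(e,u)\in\mathcal P$ put $g_u(y)=(1+(u\cdot y)^2)^{1/2}$. Then $\nabla^2g_u=g_u^{-3}uu^\top$, and $g_u^{-3}$ is bounded away from zero on the support of $\psi$.

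Apply Lemma 2 to $K^{(k)}$. By (5), the Cauchy–Schwarz inequality and (8), for almost every $z$,

$$\|\nabla K^{(k)}\psi(z)\|^2\le c_\psi\sum_{(e,u)\in\mathcal P}\int(Ve)^\top\nabla^2g_u\,(Ve)\,K^{(k)}(z,dy).$$

The constant $c_\psi$ depends on neither $k$ nor $z$.

Multiply by a test function $\chi\ge0$ with support in $Z$ and integrate. Use (6) and Fatou's lemma, and move the second differences onto $\chi$. This gives

$$\int\chi\,\|\nabla K^{(k)}\psi\|^2dz\le c_\psi\sum_{(e,u)\in\mathcal P}\int(\partial_e^2\chi)\,K^{(k)}g_u\,dz.\tag{11}$$

The convex functions $K^{(k)}g_u$ converge to $Kg_u$ pointwise, hence locally uniformly. The nonnegative quadratic form $q(\cdot,u)$ vanishes at $e$, so it is invariant under translation along $e$. The law of $u\cdot Y$ under $K(z)$ has the same invariance, and so does $Kg_u$. The right side of (11) therefore tends to zero.

The locally Lipschitz functions $K^{(k)}\psi$ converge boundedly to $K\psi$. It follows that the distributional gradient of $K\psi$ vanishes on $Z$. As $\psi$ was arbitrary, $K$ is constant. □

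### 4.6 Discussion

Theorem 1 replaces the independence assumed in [11] by the weakest condition that serves all convex programs. For one–dimensional data, this condition amounts to independent noise combined with convex constraints. For vector data it is strictly more general.

It was known that some VEC models have no representation in the narrower BEKK form [18]. Theorem 5 gives a different and stronger obstruction for its example, since it excludes all convex constraints and all convex scenario approximations.

Scenario bounds nevertheless remain available. Suppose that the $K_t$ are convex and that each is replaced by a kernel, convex or not, that is smaller in the convex order at every point. Backward induction in (1), using the convexity of the true $Q_{t+1}$, shows that the optimal values cannot increase. Larger kernels carried by $Z^{t+1}$ give upper bounds in the same way.

Two questions are left open. Definition 2 takes $z$ as the state, so Theorem 5 does not exclude a reformulation after a nonlinear enlargement of the state. We also do not know whether every convex kernel with $d=2$ is discretizable.
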